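\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Gd}{\mathbb{G}_{\mathrm{div}}}
\newcommand{\Vd}{\mathbb{V}_{\mathrm{div}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bu}{\mathbf{u}}
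\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}

\title[Optimal feedback for the Cahn-Hilliard-Navier-Stokes system]{Optimal feedback and analyticity of the value function for the two-dimensional Cahn-Hilliard-Navier-Stokes system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite horizon optimal control of the local Cahn-Hilliard-Navier-Stokes system with polynomial potential in a bounded planar domain. The control acts only in the momentum equation and is penalized quadratically. The state costs are continuous polynomials on the energy space that are bounded below. We assume no smallness, convexity or second order condition. For unconstrained controls we prove that the value function is real analytic outside a closed nowhere dense set. Locally, this set has codimension at least one in suitable finite-dimensional slices, and no optimal trajectory meets it strictly between the initial and the final time. The same conclusions hold on bounded sets of data for controls confined to a sufficiently large ball. For a ball of any radius, the value function is differentiable exactly where the optimal control is unique, and the trajectories generated by the Hamilton-Jacobi-Bellman feedback are exactly the optimal ones. Finally, for a quadratic cost with a large weight on the phase variable, we show that on every smooth domain some initial datum has several optimal controls, so that singularities do occur.
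\end{abstract}
\keywords{Cahn-Hilliard equation, Navier-Stokes equation, Optimal feedback, Hamilton-Jacobi-Bellman equation, Analyticity, Backward uniqueness}
\subjclass[2020]{35F21, 35Q35, 49L12, 49N35, 49N60, 76D55}
\maketitle

\section{Introduction}

Two viscous incompressible fluids of equal density, separated by a thin diffuse interface, are commonly described by model H \cite{HH}. This model couples the Cahn-Hilliard equation with the Navier-Stokes equations and is also called the local Cahn-Hilliard-Navier-Stokes (CHNS) system. With all physical constants equal to one, it reads
\begin{equation}\label{chns}
\begin{aligned}
&\varphi_t+\bu\cdot\nabla\varphi=\Delta\mu,\qquad \mu=-\Delta\varphi+f(\varphi) &&\text{in }\Omega\times(\tau,T),\\
&\bu_t-\Delta\bu+(\bu\cdot\nabla)\bu+\nabla\varpi=\mu\nabla\varphi+U,\qquad \operatorname{div}\bu=0 &&\text{in }\Omega\times(\tau,T),\\
&\bu=0,\qquad \partial_{\mathbf n}\varphi=\partial_{\mathbf n}\mu=0 &&\text{on }\partial\Omega\times(\tau,T),\\
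&(\varphi,\bu)(\tau)=(\rho,\bv) &&\text{in }\Omega.
\end{aligned}
\end{equation}
Here $\Omega\subset\R^2$ is a smooth bounded domain, $\varphi$ is the relative concentration, $\bu$ the velocity, $\varpi$ the pressure and $\mu$ the chemical potential. The function $f$ is the derivative of a potential $F$, typically a double well. The volume force $U$ is the control. It reaches the phase variable only by stirring the fluid. Well-posedness of \eqref{chns} was established in \cite{Boyer,GG}, and necessary optimality conditions for control problems can be found in \cite{HW,Medjo}.

The aim of dynamic programming is to obtain the optimal control as a function of the current state. Dharmatti and Perisetti \cite{DP} began this programme for \eqref{chns}. They characterize the value function $\cV$ as the viscosity solution of an infinite-dimensional Hamilton-Jacobi-Bellman (HJB) equation. For a quadratic control cost and controls in a ball, they also write down the feedback law
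\begin{equation}\label{law}
U(t)=\sigma\big(\partial_{\bv}\cV(t,\varphi(t),\bu(t))\big),
\end{equation}
where $-\sigma$ is the projection onto the ball. They point out that \eqref{law} requires a derivative which need not exist. Three questions are thus left open. Is \eqref{law} valid? How large is the set on which $\cV$ fails to be smooth? Can this set be non-empty?

For the Navier-Stokes equations, dynamic programming goes back to \cite{Sri,FS}, and uniqueness of viscosity solutions was proved in \cite{GSS}. The verification theorems of \cite{Sri,FS}, recently extended to the convective Brinkman-Forchheimer equations in \cite{GM}, relate an optimal control to an element of the superdifferential of $\cV$. Smoothness of $\cV$ is known near a steady state \cite{BKP}. For semilinear parabolic equations, differentiability has been proved under convexity assumptions on the Hamiltonian \cite{CF}, for small data \cite{KP}, and under growth conditions of second order type \cite{DJV}.

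In finite dimensions there is a classical regularity theory. If the Hamiltonian is smooth and uniformly convex, the value function is smooth outside a small closed set, which optimal trajectories leave at once \cite{Fleming,CS}; see \cite{CFS} for related results on more general problems. Subanalytic sets were brought into this subject by Tamm \cite{Tamm}. The closest infinite-dimensional result known to us is that of Cardaliaguet and Souganidis \cite{CaS}, which builds on \cite{BC}. They show that the value function of a mean field control problem with a strictly convex Hamiltonian has a locally Lipschitz derivative on an open dense set.

In this work we answer the three questions. We assume that $F$ is a polynomial of even degree with positive leading coefficient. The state costs are time-independent continuous polynomials on the energy space that are bounded below, and the control cost is $\frac12\|U\|^2$. The controls satisfy $\|U(t)\|\le R$, where $0<R\le\infty$. The initial data are arbitrary states of finite energy. We prove the following.
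\begin{itemize}
\item For every $R$, the value function is differentiable exactly where the optimal control is unique, and at each time this fails only on a subset of countably many Lipschitz hypersurfaces (Theorem \ref{thm:diff}). Extend \eqref{law} to the exceptional points by taking any limit value. Then, from every initial datum, the closed loop trajectories are exactly the optimal ones (Theorem \ref{thm:feedback}).
\item For $R=\infty$, the value function is real analytic outside a closed nowhere dense set $\cS$. Locally, $\cS$ meets suitable finite-dimensional slices in finitely many analytic manifolds of positive codimension. Every optimal trajectory, even one that starts in $\cS$, lies outside $\cS$ for $\tau<t<T$. On bounded sets of data the same is true for all large finite $R$ (Theorem \ref{thm:analytic}).
\item For every domain, horizon and $R$, a quadratic cost with a sufficiently large weight on $\varphi$ has initial data with more than one optimal control (Theorem \ref{thm:shock}).
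\end{itemize}
The first two items also hold for the two-dimensional Navier-Stokes equations alone (Remark \ref{rem:NS}). To our knowledge, the global regularity result is new in that case too.

We take from \cite{CS,BC,CaS} the plan of studying initial data with a unique non-degenerate minimizer. The main obstacle here is that the Hamiltonian does not depend on the phase component of the gradient. Consequently the control does not determine the adjoint state, and the usual proof that optimal trajectories cannot branch breaks down. We cannot appeal to controllability either, since along $\varphi\equiv0$ the force has no effect on $\varphi$. In sub-Riemannian geometry a similar degeneracy allows geodesics to branch, while analyticity rules this out for normal geodesics \cite{MR}. Guided by that fact, we prove that solutions of the forward-backward optimality system and of its linearization are analytic in time, by adapting the parameter trick of Angenent \cite{Ang}.

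A second ingredient is uniqueness for the optimality system when the state and the adjoint state are both prescribed at the initial time. In \cite{CaS} this is obtained by an argument of Lions-Malgrange type. Our coefficients are critically singular at the initial time, because the data only have finite energy. We reduce the system to a single differential inequality and apply the Dirichlet quotient method of \cite{BT,Ghi} with a time weight. Finally, the known examples of non-unique optimal controls for semilinear equations \cite{CH,Pighin} rest on the choice of a special target. In our example the target is zero, and the initial datum is found by a continuation argument.

The paper is organized as follows. Section \ref{sec:setting} contains the functional setting and the estimates for the state equation. In Section \ref{sec:value} we introduce the control problem and derive the basic properties of the value function. Section \ref{sec:opt} treats the optimality system. The feedback law is justified in Section \ref{sec:HJB}, analyticity is proved in Section \ref{sec:analytic}, and non-uniqueness in Section \ref{sec:shock}.

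\section{Mathematical setting}\label{sec:setting}

Let $\Omega\subset\R^2$ be bounded, open and connected, with smooth boundary. The norm and scalar product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. Let $\Gd$ and $\Vd$ be the closures in $L^2$ and $H^1$ of the smooth, compactly supported, solenoidal fields. We write $\mathcal P$ for the Leray projection, $A=-\mathcal P\Delta$ for the Stokes operator, and $B_N$ for $-\Delta$ with Neumann boundary condition, acting on functions of mean zero. The mean of $\varphi$ is conserved. We take it to be zero, which can be arranged by translating $F$.

The energy space is
\[
\X=D(B_N^{1/2})\times\Gd,\qquad \langle(\rho,\bv),(\tilde\rho,\tilde\bv)\rangle=(\nabla\rho,\nabla\tilde\rho)+(\bv,\tilde\bv),
\]
with norm $|\cdot|$. All gradients and adjoints on $\X$ refer to this scalar product. The operator $\cA=\operatorname{diag}(B_N^2,A)$ is positive and self-adjoint on $\X$, with compact inverse. For $s\in\R$ let $\X_s$ be the associated scale of spaces, with norms $|x|_s=|\cA^{s/2}x|$. The duality between $\X_{-s}$ and $\X_s$ is also denoted by $\langle\cdot,\cdot\rangle$. We have
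\[
\X_{1/2}\subset H^2\times L^4,\qquad \X_1=D(B_N^{3/2})\times\Vd\subset H^3\times H^1,\qquad \X_2\subset H^5\times H^2,
\]
as well as $|x|_{1/2}^2\le|x||x|_1$ and $|x|_1^2\le|x||x|_2$.

Throughout the paper we make the following assumption on the potential and on the state costs $\ell$ and $g$.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(A1)] $f=F'$, where $F$ is a non-constant polynomial of even degree with positive leading coefficient.
\item[(A2)] $\ell,g:\X\to\R$ are continuous polynomials and are bounded below.
\end{itemize}
\end{assumption}

Condition (A2) allows quadratic tracking of a fixed target, the total energy, and the cost in \cite[Example 4.1]{DP}. We shall often use the fact that a polynomial map between Banach spaces which is bounded on a ball is continuous, and hence real analytic.

For $y=(\varphi,\bu)$ put $\cB U=(0,U)$ and
\[
N(y)=\Big(\bu\cdot\nabla\varphi-\Delta f(\varphi),\ \mathcal P\big[(\bu\cdot\nabla)\bu+\Delta\varphi\,\nabla\varphi\big]\Big).
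\]
Then $\cB^*$ selects the velocity component, and \eqref{chns} with $x=(\rho,\bv)$ becomes
\begin{equation}\label{state}
y'+\cA y+N(y)=\cB U,\qquad y(\tau)=x.
\end{equation}

\begin{lemma}\label{lem:N}
For each $K>0$ there is $C_K\ge1$ such that the following estimates hold for $|y|\le K$, with $\kappa(y)=C_K(1+|y|_2)^{1/2}$, whenever the right-hand side is finite:
\begin{align}
|N'(y)z|_{-1}&\le C_K(1+|y|_{1/2})|z|_{1/2},\label{N1}\\
|N'(y)z|_{-1}&\le\kappa(y)|z|,\label{N2}\\
|N'(y)z|&\le\kappa(y)|z|_1+\kappa(y)^2|z|,\label{N3}\\
|N(y)|&\le\kappa(y)(1+|y|_1),\label{N4}\\
|N''(y)[z,\tilde z]|_{-2}&\le C_K|z|_1|\tilde z|.\label{N5}
\end{align}
\end{lemma}

\begin{proof}
By density we may take $y,z,\tilde z\in\X_2$. Write $z=(\psi,\bw)$ and $\kappa_0=(1+|y|_2)^{1/2}$, and let $\lesssim$ denote inequality up to a constant depending on $K$. Thus $1+|y|_1\lesssim\kappa_0$. Let $m_z$ be the function on $\Omega$ given by the sum of the moduli of $\psi$, $\nabla\psi$ and $\bw$. The Sobolev and Agmon inequalities give
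\[
\|m_z\|\lesssim|z|,\qquad \|m_z\|_{L^4}\lesssim|z|_{1/2},\qquad \|m_y\|_{L^\infty}\lesssim\kappa_0 .
\]
For $r<\infty$ we have $\|\psi\|_{L^r}\lesssim|z|$ and $\|f^{(j)}(\varphi)\|_{L^r}\lesssim1$. We shall use $\|\varphi\|_{L^\infty}\le C_\eta\|\varphi\|_{H^1}^{1-\eta}\|\varphi\|_{H^3}^\eta$ with small $\eta>0$, and the product estimate $\|ab\|_{H^3}\le C(\|a\|_{L^\infty}\|b\|_{H^3}+\|a\|_{H^3}\|b\|_{L^\infty})$. Since $f$ is a polynomial, they yield
\begin{equation}\label{fest}
\|f'(\varphi)\|_{L^\infty}\lesssim\kappa_0,\qquad \|f(\varphi)\|_{H^3}+\|f'(\varphi)\|_{H^3}\lesssim(1+|y|_1)^{3/2}.
\end{equation}

The transport terms are divergences, and $\mathcal P(\Delta\varphi\nabla\varphi)=\mathcal P\operatorname{div}(\nabla\varphi\otimes\nabla\varphi)$. Therefore
\[
|N'(y)z|_{-1}\lesssim\|m_ym_z\|+\|f'(\varphi)\nabla\psi\|+\|f''(\varphi)\psi\nabla\varphi\| .
\]
The last term is $\lesssim|y|_{1/2}|z|$. Estimating the first two terms in $L^4\times L^4$ gives \eqref{N1}, and estimating them in $L^\infty\times L^2$ gives \eqref{N2}.

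Next, multiplication by an $H^2$ function is bounded on $H^1$, so
\[
|N'(y)z|\lesssim|y|_1|z|_1+\|\bu\|_{L^\infty}\|\nabla\bw\|+\|\nabla\bu\|_{L^4}\|\bw\|_{L^4}+\|f'(\varphi)\psi\|_{H^3}\lesssim\kappa_0|z|_1+\kappa_0^{3/2}|z|_{1/2}.
\]
Here we used \eqref{fest}, the product estimate, and $\|\nabla\bu\|_{L^4}^2\lesssim|y|_1|y|_2$. Since $\kappa_0^{3/2}|z|_{1/2}\le\kappa_0|z|_1+\kappa_0^2|z|$, this proves \eqref{N3}. In the same way $|N(y)|\lesssim|y|_1^2+\|\bu\|_{L^\infty}|y|_1+\|f(\varphi)\|_{H^3}$, which gives \eqref{N4}.

Finally, let $\tilde\psi$ be the first component of $\tilde z$ and let $p=(p_1,p_2)\in\X_2$. Integration by parts gives
\[
|\langle N''(y)[z,\tilde z],p\rangle|\lesssim\|m_z\|_{L^4}\|m_{\tilde z}\|\big(\|\nabla B_Np_1\|_{L^4}+\|\nabla p_2\|_{L^4}\big)+\|f''(\varphi)\psi\tilde\psi\|\,\|B_N^2p_1\|\lesssim|z|_1|\tilde z||p|_2,
\]
which is \eqref{N5}.
\end{proof}

By duality, \eqref{N1}, \eqref{N2} and \eqref{N5} imply
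\begin{equation}\label{dual}
\begin{gathered}
|N'(y)^*p|_{-1/2}\le C_K(1+|y|_{1/2})|p|_1,\qquad |N'(y)^*p|\le\kappa(y)|p|_1,\\
|(N''(y)z)^*p|\le C_K|z|_1|p|_2 .
\end{gathered}
\end{equation}
On a compact interval $I$ we use the Banach spaces
\begin{align*}
Y&=C(I;\X)\cap L^2(I;\X_1)\subset L^4(I;\X_{1/2}), & Y^\sharp&=L^2(I;\X_{-1})+L^{4/3}(I;\X_{-1/2}),\\
W&=\{z\in Y:\ z'\in Y^\sharp\}, & Z&=H^1(I;\X)\cap L^2(I;\X_2)\subset C(I;\X_1).
\end{align*}
We write $Z_{\mathrm{loc}}$ for the functions that belong to $Z(I)$ for every compact $I\subset(\tau,T)$. The embedding $W\subset L^2(I;\X)$ is compact by the Aubin-Lions lemma. By Lemma \ref{lem:N} and \eqref{dual}, the maps $y\mapsto N(y)$ and $(y,p)\mapsto N'(y)^*p$ are continuous polynomials with values in $Y^\sharp$ for arguments in $Y$. They are also continuous polynomials with values in $L^2(I;\X)$ for arguments in $Z$.

We recall the well-posedness of the state equation.

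\begin{theorem}[\cite{Boyer,GG}; see also {\cite[Proposition 2.1]{Medjo}}]\label{thm:exist}
For $x\in\X$ and $U\in L^2(\tau,T;\Gd)$, equation \eqref{state} has a unique solution $y\in W([\tau,T])$. Its norm in $Y$ is bounded in terms of upper bounds for $|x|$, $\|U\|_{L^2(\tau,T;\Gd)}$ and $T-\tau$.
\end{theorem}

The bound comes from the energy identity $\frac{d}{dt}\big(\frac12|y|^2+\int_\Omega F(\varphi)\big)+\|\nabla\mu\|^2+\|\nabla\bu\|^2=(U,\bu)$, together with $\|\varphi\|_{H^3}\le C_K(1+\|\nabla\mu\|)$. The next lemma covers linearized equations, adjoint equations and equations for differences of solutions.

\begin{lemma}\label{lem:lin}
Let $I=[a,b]$, $y_1,y_2\in Y$ and $L(t)=\int_0^1N'(y_2+r(y_1-y_2))\,dr$. Consider the problems
\[
z'+\cA z+Lz=G,\quad z(a)=z_0,\qquad\text{and}\qquad -z'+\cA z+L^*z=G,\quad z(b)=z_0 .
\]
\begin{itemize}
\item[(i)] Each problem defines an isomorphism $z\mapsto(G,z_0)$ from $W$ onto $Y^\sharp\times\X$. Moreover,
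\[
\|z\|_Y\le C\big(|z_0|+\|G\|_{Y^\sharp}\big)\qquad\text{and}\qquad \|z\|_Y\le C\Big(|z_0|+\int_I|G|\,dt\Big),
\]
where $C$ depends only on upper bounds for $b-a$, $\|y_1\|_Y$ and $\|y_2\|_Y$.
\item[(ii)] If $y_1,y_2\in Z$, $G\in L^2(I;\X)$ and $z_0\in\X_1$, then $z\in Z$. With $\kappa=\kappa(y_1)+\kappa(y_2)$, and with the sign $+$ for the first problem and $-$ for the second,
\begin{equation}\label{strong}
\pm\frac{d}{dt}|z|_1^2+|z|_2^2\le C\big(\kappa^4|z|^2+|G|^2\big),
\end{equation}
where $C$ is an absolute constant.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{N1} and Young's inequality,
\[
|\langle Lz,z\rangle|\le\tfrac12|z|_1^2+C(1+|y_1|_{1/2}+|y_2|_{1/2})^4|z|^2,
\]
and the last coefficient is integrable in time. Gronwall's lemma gives $\|z\|_Y^2\le C(|z_0|^2+\int_I|\langle G,z\rangle|)$ for Galerkin approximations in the eigenbasis of $\cA$. This yields both estimates in (i). It also yields a solution in $L^\infty(I;\X)\cap L^2(I;\X_1)$, and its derivative lies in $Y^\sharp$ by \eqref{N1} and \eqref{dual}.

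The spectral truncations of this solution converge in $L^2(I;\X_1)\cap L^4(I;\X_{1/2})$, and their derivatives converge in $Y^\sharp$. Hence they form a Cauchy sequence in $C(I;\X)$, and $z\in W$. The same argument justifies the product rule for $\langle z,\tilde z\rangle$ on $W$, which gives uniqueness.

For (ii), test the Galerkin equations with $\cA z$. By \eqref{N3} and \eqref{dual}, both $|Lz|$ and $|L^*z|$ are at most $\kappa|z|^{1/2}|z|_2^{1/2}+\kappa^2|z|$. Young's inequality gives \eqref{strong}. Since $\kappa\in L^4(I)$, we obtain $z\in Z$, and the same computation then applies to $z$ itself.
\end{proof}

\begin{proposition}\label{prop:smooth}
The solution of \eqref{state} belongs to $Z([a,T])$ for every $a\in(\tau,T)$, and also for $a=\tau$ if $x\in\X_1$. For every $x\in\X$,
\begin{equation}\label{weight}
\int_\tau^T(t-\tau)\,|y(t)|_2^2\,dt<\infty .
\end{equation}
\end{proposition}

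\begin{proof}
Testing with $\cA y$ and using \eqref{N4} gives, as long as $|y|\le K$,
\begin{equation}\label{ystrong}
\frac{d}{dt}|y|_1^2+|y|_2^2\le C(K)(1+|y|_1^2)^2+C\|U\|^2 .
\end{equation}
If $x\in\X_1$, this inequality for the Galerkin approximations produces a solution in $Z$ on a short interval, and by uniqueness that solution is $y$. Since $|y|$ is bounded and $|y|_1^2$ is integrable, Gronwall's lemma applied to \eqref{ystrong} bounds $y$ in $Z$ and continues this regularity up to $T$.

In general $y(t)\in\X_1$ for almost every $t$, which proves the first assertion. There are times $t_n\downarrow\tau$ with $(t_n-\tau)|y(t_n)|_1^2\to0$. Multiplying \eqref{ystrong} by $t-\tau$ and applying Gronwall's lemma from $t_n$ gives \eqref{weight}.
\end{proof}

\section{The optimal control problem}\label{sec:value}

Fix $T$ and $R\in(0,\infty]$. For $\xi=(\tau,x)$ in $\Xi=(-\infty,T)\times\X$ we consider the cost
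\[
\cJ(\xi,U)=\int_\tau^T\Big(\ell(y(t))+\frac12\|U(t)\|^2\Big)dt+g(y(T)),
\]
where $y$ solves \eqref{state}. Put $\theta=T-\tau$. The substitution $t=\tau+\theta s$ identifies functions on $[\tau,T]$ with functions on $[0,1]$, and we use it whenever $\tau$ varies. Controls then lie in the fixed Hilbert space $\cU=L^2(0,1;\Gd)$, and $\partial_\tau\cJ$ is taken with the rescaled control held fixed. The admissible set, the value function and the set of optimal controls are
\[
\cU_R=\{U\in\cU:\|U(s)\|\le R\text{ a.e.}\},\qquad \cV(\xi)=\inf_{U\in\cU_R}\cJ(\xi,U),\qquad \cM(\xi)=\{U\in\cU_R:\cJ(\xi,U)=\cV(\xi)\}.
\]
We use the dynamic programming principle in the following form, which is immediate from the additivity of the cost. Let $U\in\cM(\xi)$ have trajectory $y$, and let $\tau<t<T$. Then the restriction of $U$ to $(t,T)$ belongs to $\cM(t,y(t))$. Replacing this restriction by any other element of $\cM(t,y(t))$ gives again an element of $\cM(\xi)$.

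For $\bq\in\Gd$ let
\[
\Upsilon(\bq)=\min_{\|U\|\le R}\Big\{(U,\bq)+\frac12\|U\|^2\Big\}.
\]
The minimum is attained at $\sigma(\bq)$, the projection of $-\bq$ onto the ball of radius $R$. The map $\sigma$ is $1$-Lipschitz and $\nabla\Upsilon=\sigma$. If $R=\infty$, then $\sigma(\bq)=-\bq$.

\subsection{Derivatives of the cost functional}
Given $(\xi,U)\in\Xi\times\cU$, let $p\in W$ be the solution of the adjoint equation
\begin{equation}\label{adj}
-p'+\cA p+N'(y)^*p=\nabla\ell(y),\qquad p(T)=\nabla g(y(T)),
\end{equation}
and set
\[
\Gamma(\xi,U)=U+\cB^*p\in\cU,\qquad P(\xi,U)=p(\tau)\in\X .
\]

\begin{proposition}\label{prop:J}
\leavevmode
\begin{itemize}
\item[(i)] The functions $y,p\in W([0,1])$, and hence $\cJ$, $\Gamma$ and $P$, are real analytic in $(\xi,U)\in\Xi\times\cU$. We have $\nabla_x\cJ=P$, $D_U\cJ\,h=\theta(\Gamma,h)_{\cU}$ and
\begin{equation}\label{dtau}
\partial_\tau\cJ=-\int_0^1\Big(\ell(y)+\frac12\|U\|^2+\langle\cB U-\cA y-N(y),p\rangle\Big)ds .
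\end{equation}
\item[(ii)] The derivative $(z_h,\pi_h)$ of $(y,p)$ with respect to $U$ in the direction $h$ satisfies
\begin{equation}\label{jac}
\begin{aligned}
z_h'+\cA z_h+N'(y)z_h&=\cB h,\qquad z_h(\tau)=0,\\
-\pi_h'+\cA\pi_h+N'(y)^*\pi_h&=\nabla^2\ell(y)z_h-(N''(y)z_h)^*p .
\end{aligned}
\end{equation}
The operator $\cH=D_U\Gamma$, given by $\cH h=h+\cB^*\pi_h$, is self-adjoint and differs from the identity by a compact operator. For $\eta\in\X$,
\begin{equation}\label{mixed}
\theta\,(D_x\Gamma\,\eta,h)_{\cU}=\langle D_UP\,h,\eta\rangle=\langle\pi_h(\tau),\eta\rangle .
\end{equation}
\item[(iii)] The functions $p$, $z_h$, $\pi_h$ belong to $Z_{\mathrm{loc}}$. For $\tau<b<T$ we have $\int_\tau^b(t-\tau)|p|_2^2\,dt<\infty$. If $x\in\X_1$, then $p\in Z([\tau,b])$.
\end{itemize}
\end{proposition}

\begin{proof}
In the variable $s$, the state equation says that the continuous polynomial
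\[
(\theta,x,U,y)\mapsto\big(\partial_sy+\theta(\cA y+N(y)-\cB U),\ y(0)-x\big)\in Y^\sharp\times\X
\]
vanishes. Its derivative in $y\in W$ is an isomorphism by Lemma \ref{lem:lin}. Theorem \ref{thm:exist} and the analytic implicit function theorem show that $y$ is analytic in $(\xi,U)$. The same argument applies to \eqref{adj}. The three formulas in (i) follow by differentiating the state equation with respect to $x$, $U$ and $\theta$, pairing with $p$, and integrating by parts.

Differentiating \eqref{state} and \eqref{adj} gives \eqref{jac}. The map $h\mapsto\pi_h$ is bounded into $W$, and therefore compact into $L^2(0,1;\X)$. Self-adjointness and \eqref{mixed} express the symmetry of the second derivative of $\cJ$.

Every function in $Y$ takes values in $\X_1$ at almost every time. The memberships in (iii) therefore follow from Lemma \ref{lem:lin}(ii) and Proposition \ref{prop:smooth}. For $\pi_h$ we also use the last bound in \eqref{dual}. To obtain the weighted bound, multiply \eqref{strong} for $p$ by $t-\tau$ and integrate. This gives
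\[
\int_\tau^b(t-\tau)|p|_2^2\,dt\le(b-\tau)|p(b)|_1^2+C\int_\tau^b(t-\tau)(1+\kappa(y)^4)\,dt,
\]
which is finite by \eqref{weight}.
\end{proof}

\subsection{Continuity properties of the value function}

\begin{proposition}\label{prop:M}
For every $\xi\in\Xi$ the set $\cM(\xi)$ is non-empty. Each $U\in\cM(\xi)$ satisfies
\begin{equation}\label{pmp}
U=\sigma(\cB^*p),
\end{equation}
and in particular is continuous in time. If $\xi_n\to\xi$ in $\Xi$ and $U_n\in\cM(\xi_n)$, then a subsequence of $U_n$ converges in $\cU$ to an element of $\cM(\xi)$.
\end{proposition}

\begin{proof}
The projection of $U-\Gamma(\xi,U)$ onto $\cU_R$ is $\sigma(\cB^*p)$. Thus \eqref{pmp} is the first order condition for a minimum on the convex set $\cU_R$.

By Ekeland's variational principle there is a minimizing sequence $U_n\in\cU_R$ such that
\[
(\Gamma(\xi,U_n),U-U_n)_{\cU}\ge-\tfrac1n\|U-U_n\|_{\cU}\qquad\text{for all }U\in\cU_R .
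\]
Take $U=\sigma(\cB^*p_n)$, where $p_n$ is the adjoint state for $U_n$. The variational inequality for the projection gives $\|U_n-\sigma(\cB^*p_n)\|_{\cU}\le1/n$. Since $\ell$ and $g$ are bounded below, $U_n$ is bounded in $\cU$. Hence $p_n$ is bounded in $W$ and precompact in $L^2(0,1;\X)$. A subsequence of $U_n$ therefore converges strongly, and its limit is optimal.

In the last assertion, $U_n$ is bounded because $\cJ(\xi_n,U_n)\le\cJ(\xi_n,0)$. It is then precompact by \eqref{pmp} and the same argument. Passing to the limit in $\cJ(\xi_n,U_n)\le\cJ(\xi_n,U)$, for $U\in\cU_R$, shows that every limit point is optimal.
\end{proof}

\begin{proposition}\label{prop:V}
The value function is locally Lipschitz and locally semiconcave on $\Xi$. The latter means that near each point $\cV$ becomes concave after subtracting a multiple of the squared norm. If $\cM(\xi)=\{U\}$, then $\cV$ is Fr\'echet differentiable at $\xi$ and $D\cV(\xi)=D_\xi\cJ(\xi,U)$.
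\end{proposition}

\begin{proof}
By Proposition \ref{prop:M}, $\cM(\xi)$ is compact. Hence there are a ball $\cN$ around $\xi$ and a neighbourhood $\mathcal O$ of $\cM(\xi)$ such that $D_\xi\cJ$ and $D_\xi^2\cJ$ are bounded on $\cN\times\mathcal O$. After shrinking $\cN$, we have $\cM(\xi')\subset\mathcal O$ for all $\xi'\in\cN$. On $\cN$, the function $\cV$ is thus the infimum of the functions $\cJ(\cdot,U)$ with $U\in\mathcal O\cap\cU_R$, which are uniformly Lipschitz and uniformly semiconcave.

If $\cM(\xi)=\{U\}$ and $U'\in\cM(\xi')$, then
\[
\cJ(\xi',U')-\cJ(\xi,U')\le\cV(\xi')-\cV(\xi)\le\cJ(\xi',U)-\cJ(\xi,U).
\]
Since $U'\to U$ as $\xi'\to\xi$, the last assertion follows.
\end{proof}

\section{The optimality system}\label{sec:opt}

In this section we prove two rigidity properties of the system \eqref{state}, \eqref{adj}, \eqref{pmp} and of its linearization. The first says that a solution is determined by its values at the initial time. For the adjoint equation this is the ill-posed direction.

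\begin{theorem}\label{thm:cauchy}
Let $\xi=(\tau,x)\in\Xi$.
\begin{itemize}
\item[(i)] If $U_1,U_2\in\cM(\xi)$ and $P(\xi,U_1)=P(\xi,U_2)$, then $U_1=U_2$.
\item[(ii)] If $U,h\in\cU$ satisfy $\cH(\xi,U)h=0$ and $\pi_h(\tau)=0$, then $h=0$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1:} We put both cases in a common form. In case (i) let $z=y_1-y_2$ and $\pi=p_1-p_2$, where $y_i$, $p_i$ correspond to $U_i$. In case (ii) let $z=z_h$ and $\pi=\pi_h$, and set $y_1=y_2=y$ and $p_2=p$. In both cases $z,\pi\in W\cap Z_{\mathrm{loc}}$, $z(\tau)=\pi(\tau)=0$, and
\[
z'+\cA z+Lz=G_1,\qquad -\pi'+\cA\pi+N'(y_1)^*\pi=G_2,
\]
with $L$ as in Lemma \ref{lem:lin}. In case (i),
\[
G_1=\cB\big(\sigma(\cB^*p_1)-\sigma(\cB^*p_2)\big),\qquad G_2=\nabla\ell(y_1)-\nabla\ell(y_2)-(N'(y_1)-N'(y_2))^*p_2 .
\]
In case (ii), $G_1=-\cB\cB^*\pi$ and $G_2$ is given by \eqref{jac}. By \eqref{dual}, in both cases
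\[
|G_1|\le|\pi|,\qquad |G_2|\le\gamma|z|_1,\qquad\text{where }\gamma=C(1+|p_2|_2).
\]
It suffices to show that $z$ and $\pi$ vanish identically. Otherwise let $t_*\in[\tau,T)$ be the largest time up to which both vanish, and translate time so that $t_*=0$. Fix $b\in(0,T)$ and put $\kappa=\kappa(y_1)+\kappa(y_2)$. By \eqref{weight} and Proposition \ref{prop:J}(iii),
\begin{equation}\label{crit}
\int_0^bt\,(\kappa^4+\gamma^2)\,dt<\infty .
\end{equation}

\textbf{Step 2:} We eliminate $z$. Let $M(t)=\max_{[0,t]}|\pi|$. Lemma \ref{lem:lin}(i) gives
\begin{equation}\label{zsmall}
|z(t)|^2+\int_0^t|z|_1^2\,ds\le Ct^2M(t)^2 .
\end{equation}
In particular $|z(t_n)|_1\to0$ along some sequence $t_n\downarrow0$. Integrating \eqref{strong} from $t_n$ and using \eqref{crit}, we obtain for $t\le b$
\[
|z(t)|_1^2\le CM(t)^2\int_0^t(s^2\kappa^4+1)\,ds\le CtM(t)^2 .
\]
Hence $|G_2(t)|\le c(t)M(t)$, where $c=Ct^{1/2}\gamma$ belongs to $L^2(0,b)$. Lemma \ref{lem:lin}(i) for $\pi$ on $[0,t]$ now gives
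\[
M(t)\le C|\pi(t)|+CM(t)\int_0^tc\,ds .
\]
So there is $\delta\in(0,b]$ such that $M(t)\le2C|\pi(t)|$ on $[0,\delta]$. Together with \eqref{dual}, this gives an inequality for $\pi$ alone:
\begin{equation}\label{closed}
|\pi'-\cA\pi|\le\beta|\pi|_1\quad\text{a.e. on }(0,\delta),\qquad \beta=\kappa+Cc .
\end{equation}

\textbf{Step 3:} We show that $\pi(\delta)=0$. Suppose not, and let $t_0<\delta$ be the largest zero of $\pi$ in $[0,\delta]$. On $(t_0,\delta]$ put $\Lambda=|\pi|_1^2/|\pi|^2$ and $G=\pi'-\cA\pi$. Since $\cA\pi-\Lambda\pi$ is orthogonal to $\pi$,
\[
\frac12\Lambda'=\frac{|\cA\pi-\Lambda\pi|^2+\langle G,\cA\pi-\Lambda\pi\rangle}{|\pi|^2}\ge-\frac{|G|^2}{4|\pi|^2}\ge-\frac14\beta^2\Lambda .
\]
By \eqref{crit} and the Cauchy-Schwarz inequality,
\[
\int_t^\delta\beta^2\,ds\le C\big(1+\sqrt{\log(\delta/t)}\big),\qquad \int_0^\delta s^{1/4}\beta^2\,ds<\infty .
\]
The first bound gives $\Lambda(t)\le\Lambda(\delta)\exp\big(\frac12\int_t^\delta\beta^2\big)\le Ct^{-1/4}$. Consequently
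\[
\frac{d}{dt}\log|\pi|\le\Lambda+\beta\Lambda^{1/2}\le C\big(t^{-1/2}+t^{1/4}\beta^2\big).
\]
The right-hand side is integrable on $(0,\delta)$. Therefore $|\pi(t)|$ stays away from zero as $t\downarrow t_0$, which is a contradiction.

Thus $\pi(\delta)=0$, and so $M(\delta)=0$. By \eqref{zsmall}, both $z$ and $\pi$ vanish on $[0,\delta]$. This contradicts the choice of $t_*$.
\end{proof}

The second property compensates for the absence of a control in the phase equation.

\begin{theorem}\label{thm:time}
If $\Gamma(\xi,U)=0$, then $y$ and $p$ are real analytic functions from $(\tau,T)$ to $\X_1$. Moreover, $U$ and every $h\in\ker\cH(\xi,U)$ are real analytic functions from $(\tau,T)$ to $\Gd$.
\end{theorem}

\begin{proof}
The pair $w=(y,p)$ satisfies $w'+\mathcal Tw=\Phi(w)$, where
\[
\mathcal T=\operatorname{diag}(\cA,-\cA),\qquad \Phi(y,p)=\big(-N(y)-\cB\cB^*p,\ N'(y)^*p-\nabla\ell(y)\big).
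\]
Fix $t_0\in(\tau,T)$ and a compact interval $I=[a,b]\subset(\tau,T)$ with $t_0$ in its interior. Then $w\in Z(I)^2$, and $\Phi$ is a continuous polynomial from $Z(I)^2$ to $L^2(I;\X)^2$. By \eqref{N3} and \eqref{dual},
\begin{equation}\label{Phi}
\|\Phi'(w)\zeta\|_{L^2(I)}\le C\,\big\|1+|y|_2+|p|_2\big\|_{L^2(I)}\ \max_I|\zeta|_1,
\end{equation}
with $C$ independent of $I$.

The map $\zeta=(\zeta_1,\zeta_2)\mapsto(\zeta'+\mathcal T\zeta,\zeta_1(a),\zeta_2(b))$ is an isomorphism from $Z(I)^2$ onto $L^2(I;\X)^2\times\X_1^2$. If $\zeta_1(a)=\zeta_2(b)=0$, then testing each component with its image under $\cA$ gives $\max_I|\zeta|_1\le\|\zeta'+\mathcal T\zeta\|_{L^2(I)}$. Choose $I$ so short that the coefficient in \eqref{Phi} is less than $1/2$. By a Neumann series, the map remains an isomorphism when $\mathcal T$ is replaced by $\mathcal T-\Phi'(w)$.

Take $\chi\in C_c^\infty(a,b)$ with $\chi(t_0)=1$, and define
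\[
\mathcal F(\lambda,\omega)=\big(\omega'+(1+\lambda\chi')(\mathcal T\omega-\Phi(\omega)),\ \omega_1(a),\ \omega_2(b)\big),\qquad \lambda\in\R,\ \omega\in Z(I)^2 .
\]
This is a continuous polynomial, and we have just shown that $D_\omega\mathcal F(0,w)$ is invertible. For small $\lambda$, the function $w_\lambda(t)=w(t+\lambda\chi(t))$ depends continuously on $\lambda$ in $Z(I)^2$ and satisfies $\mathcal F(\lambda,w_\lambda)=(0,y(a),p(b))$. By the implicit function theorem, $\lambda\mapsto w_\lambda$ is analytic. Evaluating at $t_0$ shows that $\lambda\mapsto w(t_0+\lambda)$ is analytic. Hence $y$, $p$ and $U=-\cB^*p$ are analytic in time.

If $\cH h=0$, then $\zeta=(z_h,\pi_h)\in Z(I)^2$ solves $\zeta'+\mathcal T\zeta=\Phi'(w)\zeta$. Its reparametrization $\zeta_\lambda(t)=\zeta(t+\lambda\chi(t))$ is therefore given by
\[
\zeta_\lambda=D_\omega\mathcal F(\lambda,w_\lambda)^{-1}\big(0,z_h(a),\pi_h(b)\big),
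\]
which is analytic in $\lambda$. Hence $h=-\cB^*\pi_h$ is analytic in time.
\end{proof}

\section{Hamilton-Jacobi-Bellman equation and optimal feedback}\label{sec:HJB}

Throughout this section $R\in(0,\infty]$ is arbitrary. In our notation the HJB equation of \cite{DP} is
\begin{equation}\label{HJB}
\partial_\tau\cV-\langle\cA x+N(x),\nabla_x\cV\rangle+\ell(x)+\Upsilon(\partial_{\bv}\cV)=0,\qquad \partial_{\bv}\cV=\cB^*\nabla_x\cV .
\end{equation}
It has a pointwise meaning when $x$ and $\nabla_x\cV$ belong to $\X_1$. We first show that the cost of each optimal control satisfies it.

\begin{lemma}\label{lem:ham}
Let $\xi=(\tau,x)$ with $x\in\X_1$, let $U\in\cM(\xi)$, and put $P=P(\xi,U)$. Then $P\in\X_1$ and
\[
\partial_\tau\cJ(\xi,U)-\langle\cA x+N(x),P\rangle+\ell(x)+\Upsilon(\cB^*P)=0 .
\]
\end{lemma}

\begin{proof}
By Propositions \ref{prop:smooth} and \ref{prop:J}, $y,p\in Z([\tau,b])$ for every $b<T$. Put
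\[
H(t)=\ell(y)+\Upsilon(\cB^*p)-\langle\cA y+N(y),p\rangle .
\]
This function is absolutely continuous on $[\tau,b]$, and the chain rule applies to it. Indeed, both facts hold for smooth $\X_2$-valued functions $y$ and $p$, and they pass to the limit in $Z$. By \eqref{state}, \eqref{adj} and \eqref{pmp},
\[
H'=\langle\nabla\ell(y)-\cA p-N'(y)^*p,\ y'\rangle+\langle\cB\sigma(\cB^*p)-\cA y-N(y),\ p'\rangle=-\langle p',y'\rangle+\langle y',p'\rangle=0 .
\]
By \eqref{pmp}, the integrand in \eqref{dtau} is $H$. Hence $\partial_\tau\cJ=-H(\tau)$.
\end{proof}

\begin{theorem}\label{thm:diff}
Let Assumption \ref{ass} hold and let $R\in(0,\infty]$. For $\xi=(\tau,x)\in\Xi$ the following are equivalent:
\begin{itemize}
\item[(a)] the optimal control at $\xi$ is unique;
\item[(b)] $\cV$ is Fr\'echet differentiable at $\xi$;
\item[(c)] $\cV(\tau,\cdot)$ is G\^ateaux differentiable at $x$.
\end{itemize}
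If they hold, then $\cV$ is differentiable at $(t,y(t))$ for all $t\in[\tau,T)$, where $y$ is the optimal trajectory. If in addition $x\in\X_1$, then $\nabla_x\cV(\xi)\in\X_1$ and \eqref{HJB} holds at $\xi$. For each $\tau$, the set of $x$ at which (a)--(c) fail is contained in countably many Lipschitz hypersurfaces of $\X$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:V} shows that (a) implies (b), and (b) clearly implies (c). Assume (c). For every $U\in\cM(\xi)$, the function $\cJ(\tau,\cdot,U)-\cV(\tau,\cdot)$ has a minimum at $x$, so $P(\xi,U)=\nabla_x\cV(\xi)$. Theorem \ref{thm:cauchy}(i) gives (a).

By dynamic programming, (a) at $\xi$ implies (a) at $(t,y(t))$. Equation \eqref{HJB} follows from Proposition \ref{prop:V} and Lemma \ref{lem:ham}.

By a theorem of Zaj\'\i\v cek \cite{Zaj}, the points at which a continuous convex function on a separable Banach space is not G\^ateaux differentiable lie in countably many Lipschitz hypersurfaces. On a small ball, $C|x|^2-\cV(\tau,x)$ is Lipschitz and convex, and so it extends to a Lipschitz convex function on $\X$. Countably many such balls cover $\X$, which proves the last assertion.
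\end{proof}

By Baire's theorem, the set $\mathcal D$ of points where $\cV$ is differentiable is dense in $\Xi$. This allows us to define the feedback in terms of $\cV$ alone.

\begin{definition}\label{def:k}
An \emph{HJB feedback} is a map $k:\Xi\to\Gd$ with the following two properties. On $\mathcal D$ we have $k=\sigma(\partial_{\bv}\cV)$. At each $\xi\notin\mathcal D$, the value $k(\xi)$ is the limit of $k(\xi_n)$ along some sequence $\xi_n\to\xi$ in $\mathcal D$.
\end{definition}

Propositions \ref{prop:M} and \ref{prop:V}, together with the continuity of $P$, show that HJB feedbacks exist. They also show that for each $\xi=(\tau,x)$,
\begin{equation}\label{ksel}
k(\xi)=\sigma(\cB^*P(\xi,\hat U))=\hat U(\tau)\qquad\text{for some }\hat U\in\cM(\xi).
\end{equation}

\begin{theorem}\label{thm:feedback}
Let Assumption \ref{ass} hold, let $R\in(0,\infty]$, and let $k$ be any HJB feedback. For every $\xi=(\tau,x)\in\Xi$, a control $U\in\cU_R$ with trajectory $y$ is optimal if and only if
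\begin{equation}\label{loop}
U(t)=k(t,y(t))\qquad\text{for almost every }t\in(\tau,T).
\end{equation}
In particular, the closed loop system has a solution from every initial datum. The solution is unique exactly when $\xi\in\mathcal D$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} Let $U$ be optimal and let $t\in(\tau,T)$. By \eqref{ksel}, $k(t,y(t))=\hat U(t)$ for some $\hat U\in\cM(t,y(t))$. The control equal to $U$ before $t$ and to $\hat U$ after $t$ is optimal at $\xi$. By Proposition \ref{prop:M} it is continuous, so $\hat U(t)=U(t)$.

\textbf{Step 2:} Conversely, assume \eqref{loop}. Since $y\in Z_{\mathrm{loc}}$ and $\cV$ is locally Lipschitz, $t\mapsto\cV(t,y(t))$ is locally absolutely continuous on $(\tau,T)$. For almost every $t$, this function and $y$ are differentiable at $t$, $y(t)\in\X_2$, and both \eqref{state} and \eqref{loop} hold at $t$. Fix such a $t$, choose $\hat U\in\cM(t,y(t))$ as in \eqref{ksel}, and put $P=P(t,y(t),\hat U)$.

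With $\hat U$ regarded as a fixed element of $\cU_R$, the function $r\mapsto\cJ(r,y(r),\hat U)-\cV(r,y(r))$ is non-negative and vanishes at $r=t$. By Lemma \ref{lem:ham} and the equality $U(t)=\sigma(\cB^*P)$,
\begin{align*}
\frac{d}{dt}\cV(t,y(t))&=\partial_\tau\cJ(t,y(t),\hat U)+\langle P,y'(t)\rangle\\
&=-\ell(y(t))-\Upsilon(\cB^*P)+(\cB^*P,U(t))=-\ell(y(t))-\frac12\|U(t)\|^2 .
\end{align*}
Integrating, and using the continuity of $\cV$, we obtain for $t<T$
\begin{equation}\label{verif}
\cV(\xi)=\int_\tau^t\Big(\ell(y)+\frac12\|U\|^2\Big)dr+\cV(t,y(t)).
\end{equation}

\textbf{Step 3:} Let $\hat U$ be optimal at $(t,y(t))$, with trajectory $\hat y$. Comparison with $U$ shows that $\int_t^T\|\hat U\|^2$ is bounded independently of $t$. By Theorem \ref{thm:exist} and Lemma \ref{lem:lin}(i),
\[
|\hat y(T)-y(T)|\le C\int_t^T\|\hat U-U\|\,dr\le C(T-t)^{1/2}.
\]
Since $\cV(t,y(t))\ge(T-t)\inf\ell+g(\hat y(T))$, it follows that $\liminf_{t\to T}\cV(t,y(t))\ge g(y(T))$. Now \eqref{verif} gives $\cV(\xi)\ge\cJ(\xi,U)$, so $U$ is optimal. The final assertions follow from Proposition \ref{prop:M} and Theorem \ref{thm:diff}.
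\end{proof}

\section{Analyticity of the value function}\label{sec:analytic}

In this section $R=\infty$ unless stated otherwise. Optimal controls then satisfy $\Gamma(\xi,U)=0$ and $\cH(\xi,U)\ge0$.

\begin{definition}
A point $\xi\in\Xi$ is \emph{regular} if $\cM(\xi)$ consists of a single control $U$ and $\cH(\xi,U)$ is invertible. The set of all other points is denoted by $\cS$.
\end{definition}

A function $\phi$ on an open subset of a Hilbert space has a \emph{proximal subgradient} at $x$ if there are $P_0$ and $C$ such that $\phi(x+\eta)\ge\phi(x)+\langle P_0,\eta\rangle-C|\eta|^2$ for all small $\eta$.

We shall use the following facts about globally subanalytic subsets of Euclidean spaces \cite{vDM}. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. It is closed under finite unions, complements, products and projections. Hence it is closed under all definitions that use finitely many real quantifiers. Each of its members is a finite union of real analytic submanifolds.

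Our main theorem is the following.

\begin{theorem}\label{thm:analytic}
Let Assumption \ref{ass} hold and let $R=\infty$.
\begin{itemize}
\item[(i)] The set $\cS$ is closed in $\Xi$. On its complement, the value function and the optimal control are real analytic functions of $\xi$, and \eqref{HJB} holds at every point with $x\in\X_1$. Moreover, $(\tau,x)\notin\cS$ if and only if $\cV(\tau,\cdot)$ has a proximal subgradient at $x$.
\item[(ii)] For every $\xi=(\tau,x)\in\Xi$ and every $U\in\cM(\xi)$, the optimal trajectory satisfies
\[
(t,y(t))\notin\cS\quad\text{and}\quad U(t)=-\partial_{\bv}\cV(t,y(t))\qquad\text{for all }t\in(\tau,T).
\]
\item[(iii)] The restriction of $\cV$ to any finite-dimensional affine subspace of $\R\times\X$ is locally subanalytic.
\item[(iv)] For every $\xi_0\in\Xi$ there are a neighbourhood $\cN$ of $\xi_0$ and a finite-dimensional subspace $E\subset\X$ with the following property. Let $\cE\subset\R\times\X$ be any finite-dimensional affine subspace that is invariant under translations by $\{0\}\times E$. Then, near each point of $\cE\cap\cN$, the set $\cS\cap\cE$ is a finite union of real analytic submanifolds of dimension less than $\dim\cE$.
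\item[(v)] The set $\cS$ is nowhere dense. For each $\tau$, the set $\{x:(\tau,x)\in\cS\}$ has measure zero for every non-degenerate Gaussian measure on $\X$.
\item[(vi)] For $\tau_0<T$ and $K>0$ there is $R_0<\infty$ with the following property. If $R\ge R_0$, $\tau_0\le\tau<T$ and $|x|\le K$, then the problem with bound $R$ has the same value and the same optimal controls at $(\tau,x)$ as the unconstrained problem.
\end{itemize}
\end{theorem}

Optimal trajectories that start in a bounded set remain in a bounded set. By (vi), the conclusions (i)--(v) therefore apply to the constrained problem for data in a given bounded set, once $R$ is large enough.

The proof needs a finite-dimensional form of Theorem \ref{thm:cauchy}. Fix any orthonormal basis of $\X$. Let $E_n$ be the span of its first $n$ elements, and let $\Pi_n$ be the orthogonal projection onto $E_n$.

\begin{lemma}\label{lem:finite}
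For every $\xi_0\in\Xi$ there are $n\ge1$ and an open neighbourhood $\cN$ of $\xi_0$ such that, for all $\xi\in\cN$:
\begin{itemize}
\item[(a)] the map $U\mapsto\Pi_nP(\xi,U)$ is injective on $\cM(\xi)$;
\item[(b)] for each $U\in\cM(\xi)$, the operator $\Pi_nD_UP(\xi,U)$ is injective on $\ker\cH(\xi,U)$.
\end{itemize}
\end{lemma}

\begin{proof}
Otherwise there are points $\xi_n\to\xi_0$ such that (a) or (b) fails at $\xi_n$ for the index $n$. We pass to subsequences without further mention.

Suppose first that (a) fails for distinct $U_n,\tilde U_n\in\cM(\xi_n)$. By Proposition \ref{prop:M}, these converge to some $U,\tilde U\in\cM(\xi_0)$. Since $\Pi_n$ tends strongly to the identity, $P(\xi_0,U)=P(\xi_0,\tilde U)$. Hence $U=\tilde U$ by Theorem \ref{thm:cauchy}(i). Put $h_n=(U_n-\tilde U_n)/\|U_n-\tilde U_n\|_{\cU}$. The maps $\Gamma(\xi_n,\cdot)$ and $\Pi_nP(\xi_n,\cdot)$ take equal values at $U_n$ and $\tilde U_n$. As $\Gamma$ and $P$ are $C^1$, it follows that
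\begin{equation}\label{hn}
\cH(\xi_0,U)h_n\to0,\qquad \Pi_nD_UP(\xi_0,U)h_n\to0 .
\end{equation}
Suppose instead that (b) fails for $U_n\in\cM(\xi_n)$ and unit vectors $h_n$. Then $U_n\to U\in\cM(\xi_0)$, and \eqref{hn} holds again by continuity.

In both cases $\cH(\xi_0,U)$ is a compact perturbation of the identity, so $h_n$ converges to a unit vector $h$. This vector satisfies $\cH(\xi_0,U)h=0$ and $\pi_h(\tau)=D_UP(\xi_0,U)h=0$, contrary to Theorem \ref{thm:cauchy}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
\textbf{Step 1:} We show that $\cV$ is analytic near a regular point $\xi_0$. Let $U_0$ be the optimal control. By the implicit function theorem, the zeros of $\Gamma$ near $(\xi_0,U_0)$ form the graph of an analytic map $\xi\mapsto U(\xi)$, along which $\cH$ is invertible. By Proposition \ref{prop:M}, all optimal controls at points near $\xi_0$ are near $U_0$. Hence $\cM(\xi)=\{U(\xi)\}$ for these points. They are therefore regular, and $\cV(\xi)=\cJ(\xi,U(\xi))$ is analytic. Equation \eqref{HJB} holds by Theorem \ref{thm:diff}.

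\textbf{Step 2:} Let $n$ and $\cN$ be as in Lemma \ref{lem:finite}, and let $\xi=(\tau,x)\in\cN$. We claim that $\xi$ is regular if the restriction of $\cV(\tau,\cdot)$ to $x+E_n$ has a proximal subgradient $P_0\in E_n$ at $x$.

Indeed, for each $U\in\cM(\xi)$ the smooth function
\[
\Psi(\eta,h)=\cJ(\tau,x+\eta,U+h)-\langle P_0,\eta\rangle+C|\eta|^2,\qquad(\eta,h)\in E_n\times\cU,
\]
has a local minimum at the origin. The first order condition gives $\Pi_nP(\xi,U)=P_0$, so $U$ is unique by Lemma \ref{lem:finite}(a). The second derivative of $\Psi$ at the origin is a non-negative form. If $h\in\ker\cH(\xi,U)$, the corresponding quadratic form vanishes at $(0,h)$. Hence the mixed term $\langle D_UP\,h,\eta\rangle$ vanishes for all $\eta\in E_n$, and Lemma \ref{lem:finite}(b) gives $h=0$. By the Fredholm alternative $\cH$ is invertible, which proves the claim.

Conversely, analytic functions have proximal subgradients. Steps 1 and 2 thus prove (i).

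\textbf{Step 3:} We prove (ii). Let $U\in\cM(\xi)$, $t\in(\tau,T)$ and $\hat U\in\cM(t,y(t))$. The control equal to $U$ on $(\tau,t)$ and to $\hat U$ on $(t,T)$ is optimal at $\xi$. By Theorem \ref{thm:time}, both this control and $U$ are analytic on $(\tau,T)$. They agree on $(\tau,t)$, and so $\hat U=U$ on $(t,T)$. Thus the optimal control at $(t,y(t))$ is unique.

Let $h$ belong to the kernel of $\cH$ at this control, and let $\tilde h$ be its extension by zero to $(\tau,T)$. The functions $r\mapsto\cJ(\xi,U+r\tilde h)$ and $r\mapsto\cJ(t,y(t),\hat U+rh)$ differ by a constant. Hence $(\cH(\xi,U)\tilde h,\tilde h)_{\cU}=0$. Since $\cH(\xi,U)\ge0$, it follows that $\cH(\xi,U)\tilde h=0$. By Theorem \ref{thm:time}, $\tilde h$ is analytic on $(\tau,T)$. It vanishes on $(\tau,t)$, and therefore everywhere. So $(t,y(t))$ is regular. The formula for $U(t)$ follows from \eqref{pmp} and Proposition \ref{prop:V}.

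\textbf{Step 4:} We prove (iii) by a Lyapunov-Schmidt reduction. Fix $\xi_0$ and $U_0\in\cM(\xi_0)$. Let $K_0$ be the kernel of $\cH(\xi_0,U_0)$, which is finite-dimensional, and let $\Pi$ be the orthogonal projection onto $K_0^\perp$. For $a\in K_0$ and $b\in K_0^\perp$, consider the equation
\[
\Pi\,\Gamma(\xi,U_0+a+b)=0 .
\]
Near $(\xi,a,b)=(\xi_0,0,0)$ it has a unique solution $b=b(\xi,a)$, and this solution is analytic. So for $\xi$ near $\xi_0$, every zero of $\Gamma(\xi,\cdot)$ near $U_0$ has the form $U_0+a+b(\xi,a)$, with $a$ in a small closed cube.

Finitely many such neighbourhoods cover the compact set $\cM(\xi_0)$. By Proposition \ref{prop:M}, they also cover $\cM(\xi)$ for $\xi$ near $\xi_0$. We obtain compact finite-dimensional cubes $Q_1,\dots,Q_m$ and functions $\Theta_i$, analytic near $\{\xi_0\}\times Q_i$, such that
\begin{equation}\label{rep}
\cV(\xi)=\min_{1\le i\le m}\ \min_{a\in Q_i}\Theta_i(\xi,a)\qquad\text{for $\xi$ near }\xi_0 .
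\end{equation}
Here $\Theta_i(\xi,a)$ is the cost of the control with parameter $a$. By \eqref{rep}, the graph of $\cV$ over a small compact box in a finite-dimensional affine subspace is globally subanalytic.

\textbf{Step 5:} We prove (iv) and (v). Take $\cN$ and $E=E_n$ from Lemma \ref{lem:finite}, and let $\cE$ be as in (iv). By Steps 1 and 2, a point of $\cE\cap\cN$ lies in $\cS$ exactly when the restriction of $\cV$ to $\cE$ has no proximal subgradient there. This condition involves finitely many real quantifiers. By Step 4, the set it defines in a small box is globally subanalytic, and hence is a finite union of analytic submanifolds.

The restriction of $\cV$ to $\cE$ is locally semiconcave. By Alexandrov's theorem, it has a second order Taylor expansion, and hence a proximal subgradient, at almost every point. So $\cS\cap\cE\cap\cN$ has Lebesgue measure zero in $\cE$, and none of the submanifolds has full dimension. This proves (iv), and shows that $\cS$ has empty interior.

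Given a non-degenerate Gaussian measure on $\X$, take as orthonormal basis an eigenbasis of its covariance. The measure is then the product of an absolutely continuous measure on $E_n$ and a measure on $E_n^\perp$. By (iv) and Fubini's theorem, the set $\{x:(\tau,x)\in\cS\cap\cN\}$ is null. Countably many neighbourhoods $\cN$ cover $\Xi$, and (v) follows.

\textbf{Step 6:} We prove (vi). For the data in question, comparison with the zero control bounds all unconstrained optimal controls in $L^2(\tau,T;\Gd)$. Theorem \ref{thm:exist} and Lemma \ref{lem:lin}(i) then give $\max_t|p(t)|\le R_0$, where $R_0$ depends on the data only through $\tau_0$ and $K$. Since $U=-\cB^*p$, these controls are admissible for every $R\ge R_0$. So the two problems have the same minimum and the same minimizers.
\end{proof}

\begin{remark}\label{rem:NS}
The proofs in Sections \ref{sec:value}--\ref{sec:analytic} use the nonlinearity only through the facts that it is a polynomial with $N(0)=0$ and that Lemma \ref{lem:N} and Theorem \ref{thm:exist} hold. These facts remain true if the phase variable is omitted. Theorems \ref{thm:diff}, \ref{thm:feedback} and \ref{thm:analytic} therefore hold for the two-dimensional Navier-Stokes equations with no-slip boundary condition, with $\X=\Gd$ and costs satisfying (A2).
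\end{remark}

\section{Non-uniqueness of optimal controls}\label{sec:shock}

We now show that the exceptional sets in Theorems \ref{thm:diff} and \ref{thm:analytic} cannot be removed. Consider the costs
\begin{equation}\label{quad}
\ell(\rho,\bv)=\frac12\big(\alpha\|\rho\|^2+\|\bv\|^2\big),\qquad g(\rho,\bv)=\frac12\big(\alpha\|\rho\|^2+\|A^{-1/2}\bv\|^2\big),
\end{equation}
which reward mixing of the two fluids. The case $\alpha=1$ is the example of \cite{DP}. The preceding sections apply to every $\alpha>0$, but the next theorem requires $\alpha$ to be large.

\begin{theorem}\label{thm:shock}
Let (A1) hold, and fix $\Omega$, $\tau<T$ and $R\in(0,\infty]$. There are constants $\alpha_0$ and $C$ with the following property. For every $\alpha\ge\alpha_0$, the problem with costs \eqref{quad} has at least two optimal controls at some point $(\tau,x)$ with $|x|\le C\alpha^{-1/2}$. At this point $\cV(\tau,\cdot)$ is not G\^ateaux differentiable.
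\end{theorem}

The proof constructs a path of critical points that begins at a minimizer and ends at a point which is not a minimizer. No such path exists if minimizers are always unique.

\begin{proof}
\textbf{Step 1:} We rescale the problem. Put $\varepsilon=\alpha^{-1/2}$ and $\varphi=\varepsilon\psi$. In the variables $(\psi,\bu)$ the costs are \eqref{quad} with $\alpha=1$, and $N$ is replaced by
\[
N_\varepsilon(\psi,\bu)=\Big(\bu\cdot\nabla\psi-\Delta f_\varepsilon(\psi),\ \mathcal P\big[(\bu\cdot\nabla)\bu+\varepsilon^2\Delta\psi\nabla\psi\big]\Big),\qquad f_\varepsilon(r)=\frac{f(\varepsilon r)-f(0)}{\varepsilon}.
\]
This expression is a polynomial in $\varepsilon$. For $\varepsilon=0$, the velocity solves the Navier-Stokes equations and $\psi$ solves the linear equation
\begin{equation}\label{passive}
\psi_t+\bu\cdot\nabla\psi+\mathcal L\psi=0,\qquad \mathcal L=B_N^2+f'(0)B_N .
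\end{equation}
The proof of Lemma \ref{lem:N} applies to $N_\varepsilon$. Theorem \ref{thm:exist} also holds for $\varepsilon=0$: one solves first for $\bu$, and then for $\psi$ by the estimate used in Lemma \ref{lem:lin}(i). Hence Proposition \ref{prop:J} and Theorem \ref{thm:cauchy}(ii) are valid for $\varepsilon=0$ as well.

We omit $\tau$ from the notation, and write $\cJ_\varepsilon(x,U)$ and $\Gamma_\varepsilon(x,U)$ for the rescaled problem. By the proof of Proposition \ref{prop:J}, these maps and the adjoint state are jointly analytic in $(\varepsilon,x,U)$.

\textbf{Step 2:} We find a path of critical points for $\varepsilon=0$. Let $\lambda$ be the least eigenvalue of $\mathcal L$ and let $E_\lambda$ be its eigenspace. This space is spanned by finitely many Neumann eigenfunctions, so its elements are real analytic in $\Omega$. Fix $\rho_*\in E_\lambda$ with $\|\rho_*\|=1$, and put $x_s=(s\rho_*,0)$. Since \eqref{passive} is linear and $\bu$ does not depend on $\psi$,
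\[
\cJ_0(x_s,U)=s^2Q(U)+c(U),\qquad Q(U)=\frac12\int_\tau^T\|\psi\|^2dt+\frac12\|\psi(T)\|^2 .
\]
Here $\psi(\tau)=\rho_*$, and $c(U)\ge0=c(0)$. From
\[
\frac12\frac{d}{dt}\|\psi\|^2=-(\mathcal L\psi,\psi)\le-\lambda\|\psi\|^2
\]
we get $\|\psi(t)\|\le e^{-\lambda(t-\tau)}$, with equality when $U=0$. Thus $U=0$ maximizes $Q$ and minimizes $c$. Therefore $\Gamma_0(x_s,0)=0$ for every $s$.

Since $\rho_*$ is not constant, there is a smooth, compactly supported, solenoidal field $\bw$ with $\bw\cdot\nabla\rho_*\ne0$. Put
\[
\bu=(t-\tau)\bw,\qquad U^\circ=\bu_t+A\bu+\mathcal P(\bu\cdot\nabla)\bu .
\]
Multiplying $\bw$ by a small constant, we may assume that $U^\circ\in\cU_R$. We claim that $Q(U^\circ)<Q(0)$.

Otherwise $\|\psi(t)\|=e^{-\lambda(t-\tau)}$ for all $t$, which forces $\psi(t)\in E_\lambda$. By \eqref{passive}, $\bw\cdot\nabla\psi(t)\in E_\lambda$ for almost every $t$. This function is analytic and compactly supported in $\Omega$, so it vanishes. Letting $t\to\tau$ gives $\bw\cdot\nabla\rho_*=0$, a contradiction. We can therefore fix $s_1>0$ such that
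\begin{equation}\label{better}
\cJ_0(x_{s_1},U^\circ)<\cJ_0(x_{s_1},0).
\end{equation}

\textbf{Step 3:} We show that the path persists for small $\varepsilon$. The derivative $D\Gamma_0(x_s,0):\X\times\cU\to\cU$ is onto. Indeed, its range contains the range of $\cH$, which is closed and has finite codimension. By \eqref{mixed}, a vector $h$ orthogonal to its range satisfies $\cH h=0$ and $\pi_h(\tau)=0$. Hence $h=0$ by Theorem \ref{thm:cauchy}(ii).

Because the codimension is finite, the derivative is already onto after restriction to $E\times\cU$ for some finite-dimensional subspace $E\subset\X$. Surjectivity is an open condition and $[0,s_1]$ is compact. So we can choose one such $E$, containing $(\rho_*,0)$, for all $s\in[0,s_1]$.

Let $L_s$ be the restriction of $D\Gamma_0(x_s,0)$ to $E\times\cU$. It is a Fredholm operator of index $\dim E$, with right inverse $S_s=L_s^*(L_sL_s^*)^{-1}$. Consider the equation
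\[
\Gamma_\varepsilon\big((x_s,0)+S_sb\big)=0,\qquad b\in\cU .
\]
At $\varepsilon=0$ and $b=0$ it is satisfied, and its derivative in $b$ is the identity. By the implicit function theorem, for small $\varepsilon$ it has a unique small solution $b(\varepsilon,s)$. This solution is continuous and is $O(\varepsilon)$ uniformly in $s\in[0,s_1]$. Also $b(\varepsilon,0)=0$, because $\Gamma_\varepsilon(0,0)=0$. Write $(\tilde x_s,\tilde U_s)=(x_s,0)+S_sb(\varepsilon,s)$. For all small $\varepsilon>0$, continuity gives the following three properties.
\begin{itemize}
\item[(a)] Near this path, the set $\mathcal C=\{(x,U)\in E\times\cU:\Gamma_\varepsilon(x,U)=0\}$ is a manifold of dimension $\dim E$.
\item[(b)] Near this path, $\max_t\|\cB^*p(t)\|<R$, since $\cB^*p=0$ on the unperturbed path. In particular $\tilde U_s\in\cU_R$, and in this neighbourhood \eqref{pmp} is equivalent to $\Gamma_\varepsilon=0$.
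\item[(c)] The control $\tilde U_0=0$ is optimal at $\tilde x_0=0$. By \eqref{better}, $\tilde U_{s_1}$ is not optimal at $\tilde x_{s_1}$.
\end{itemize}

\textbf{Step 4:} Fix such an $\varepsilon$. The set of $s$ for which $\tilde U_s$ is optimal at $\tilde x_s$ is closed. By (c), it has a largest element $s_*$, and $s_*<s_1$.

Suppose that the optimal control $U(x)$ were unique for all $x$ in a neighbourhood of $\tilde x_{s_*}$ in $E$. By Proposition \ref{prop:M}, the map $x\mapsto(x,U(x))$ would be continuous. It is injective and sends $\tilde x_{s_*}$ to $(\tilde x_{s_*},\tilde U_{s_*})$. By (b), it takes values in $\mathcal C$ once the neighbourhood is small enough. By (a) and Brouwer's theorem on invariance of domain, its image contains a neighbourhood of $(\tilde x_{s_*},\tilde U_{s_*})$ in $\mathcal C$. Hence $\tilde U_s$ is optimal at $\tilde x_s$ for some $s>s_*$, which is impossible.

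Thus points with at least two optimal controls accumulate at $\tilde x_{s_*}=(s_*\rho_*,0)+O(\varepsilon)$. In the original variables, such points have norm $O(\varepsilon)=O(\alpha^{-1/2})$. The last assertion of the theorem follows from Theorem \ref{thm:diff}.
\end{proof}

\end{document}
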